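\documentclass[runningheads]{llncs}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{booktabs}
\usepackage[hidelinks]{hyperref}

\newcommand{\fl}{\operatorname{fl}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\gain}{\operatorname{gain}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Recovering the Reduction Tree of an MXFP4 Dot Product from Overflow}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Recovering the Reduction Tree of an MXFP4 Dot Product}
\institute{}

\maketitle

\begin{abstract}
An MXFP4 dot product adds $k$ lane products along a reduction tree that the
format leaves to the implementation. Whether a compiler may move the shared
scales across the reduction depends on this tree. Within a block, however,
binary32 additions do not round, so the tree shows only through overflow. We
ask how many test blocks, all chosen in advance, are needed to recover it from
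a black-box kernel that scales each lane and then adds along a fixed binary
tree. We work in the integer model in which every addition is exact unless it
overflows, which matches binary32 for $k\le116\,508$.

In this model we determine the answer up to one logarithmic factor. A random
batch of $O(k^{3/2}\log k)$ blocks recovers any given tree with high
probability. Every batch that succeeds with probability $2/3$ needs
$\Omega(k^{3/2})$ blocks, even if the kernel is known to add sequentially. For
a fixed suite that distinguishes all trees, $k^2\log_2k$ explicit blocks
suffice and $\Omega(k^2)$ are necessary. Both constructions are decoded in
polynomial time and behave as modeled in binary32 for all $k\le2^{44}$. They
also apply to ordinary binary32 summation, where the smallest nonadaptive test
previously known to us is quadratic.
\end{abstract}

\section{Introduction}
\label{sec:intro}

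Machine-learning kernels increasingly store tensors in block-scaled formats.
In MXFP4, a block consists of 32 four-bit elements and one power-of-two scale.
The specification defines the dot product of two blocks but does not fix the
order of its additions~\cite{ocp}.

Vinayakumar~\cite{source} compared two binary32 implementations of this dot
product at a general block length $k$. The \emph{direct} form scales every
element before the reduction, and the \emph{hoisted} form scales once after
it. That paper proves that they agree on a band of scales whose upper end
depends on the reduction tree. It also proves that no addition rounds when
$144k\le2^{24}$.

These two facts raise a question about kernels whose code cannot be read. To
apply the band to such a kernel one needs its tree. Existing tests for
accumulation order let a large term absorb a small
one~\cite{fprev,hawkeye,yang}, and nothing is absorbed inside an MXFP4 block.
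Every tree returns the same bits until something overflows. How many test
blocks does it take to recover the tree from overflow alone?

Table~\ref{tab:example} shows that three lanes can be sorted out with two
blocks. Repeating this for every triple of lanes recovers any tree with
$\Theta(k^3)$ blocks. If each block may depend on earlier results,
$\Theta(k\log k)$ blocks are enough (Section~\ref{sec:baseline}). We study the
case in which all blocks are chosen in advance, as they are in a conformance
suite or in the rows of a single matrix--vector product.

\begin{table}[t]
\centering
\caption{Results of the direct form on three lanes with elements $a=4x$ and
$b=(4,4,4)$ and combined scale $2^t$.}
\label{tab:example}
\setlength{\tabcolsep}{7pt}
\begin{tabular}{@{}lrccc@{}}
\toprule
$x$ & $t$ & $(p_1+p_2)+p_3$ & $(p_1+p_3)+p_2$ & $(p_2+p_3)+p_1$\\
\midrule
$(1,1,-1)$ & $0$   & $16$      & $16$      & $16$\\
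$(1,1,-1)$ & $123$ & $+\infty$ & $2^{127}$ & $2^{127}$\\
$(1,-1,1)$ & $123$ & $2^{127}$ & $+\infty$ & $2^{127}$\\
\bottomrule
\end{tabular}
\end{table}

Two effects work against each other. A block with few nonzero lanes tests
little of the tree. A block with many nonzero lanes tends to overflow in
several places, and one overflow hides another. The shared scale helps,
because it sets how large a partial sum must be to overflow. Our smallest
batches use dense blocks whose partial sums behave like random walks, with
scales chosen so that the walks just reach the overflow level.

A \emph{probe} is one test input, elements and scales together. A
\emph{batch} is a list of probes chosen before any result is seen. A
\emph{random batch} must recover each tree with high probability, and a
\emph{fixed suite} is a single batch that recovers every tree. A \emph{fold}
is a tree that adds the lanes one at a time, in any order.

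The results below concern the direct form with an unknown, fixed binary tree,
in the model where additions are exact unless they overflow.
\begin{itemize}
\item An explicit fixed suite of $k(k-1)(\lceil\log_2k\rceil-1)$ probes
recovers every tree (Theorem~\ref{thm:suite}).
\item A random batch of $O(k^{3/2}\log(k/\delta))$ probes recovers any given
tree with probability at least $1-\delta$ (Theorem~\ref{thm:batch}). The proof
rests on a comparison inequality between an arbitrary tree and a fold
(Lemma~\ref{lem:fold}).
\item Both exponents are optimal. Random batches need $\Omega(k^{3/2})$
probes, even for folds (Theorem~\ref{thm:lowrand}), and fixed suites need
$\Omega(k^2)$ (Theorem~\ref{thm:lowfix}). These bounds allow arbitrary
elements and scales.
\end{itemize}

\section{The Hidden Tree and Its Recovery Question}
\label{sec:problem}

\subsection{Formats and the direct form}

An E2M1 element is one of $0,\pm0.5,\pm1,\pm1.5,\pm2,\pm3,\pm4,\pm6$. The
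product in lane $i$ is therefore $a_ib_i=n_i/4$, with an integer coefficient
$|n_i|\le144$. A scale code $e\le254$ denotes $2^{e-127}$, and code 255
denotes NaN. For scales $s_A,s_B$ with codes $e_A,e_B$, put $t=e_A+e_B-254$.
The direct form computes the leaves
\[
p_i=\fl\big(\fl(s_Aa_i)\cdot\fl(s_Bb_i)\big)
\]
and adds them along a binary tree $\rho$. All operations are binary32, with
round to nearest even and gradual underflow. All NaNs count as one result.

We identify a node of $\rho$ with the set of lanes below it. Addition is
commutative, so two trees with the same nodes are regarded as equal. There are
$(2k-3)!!$ trees on $k$ lanes.

\subsection{The state machine}
\label{sec:machine}

We use the faithfulness theorem of~\cite[Theorem~1]{source} in the following
form. Let $144k\le2^{24}$ and $e_A,e_B\le252$. If $t\le-148$, every addition
is exact and finite, so the result does not depend on $\rho$. If $t\ge-147$,
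consider a leaf, or a node with finite children, whose coefficients sum to
$S$. It holds $S2^{t-2}$ if $|S|<2^{130-t}$, and otherwise the infinity with
the sign of $S$.

The remaining codes add little. Code 255 always gives NaN. With code 253 or
254, each scaled element is exact or infinite. Some leaves may then become
infinite or NaN, and the additions behave as before. A NaN leaf gives NaN for
every tree. Hence every block that can say anything about $\rho$ is covered by
the following definition.

\begin{definition}
A \emph{probe} $(x,T)$ consists of an integer \emph{threshold} $T\ge1$ and
entries $x_1,\dots,x_k$. Each entry is $\pm\infty$ or an integer with
$|x_i|\le144$ and $|x_i|<T$. Leaf $i$ has value $x_i$. A node with finite
children has their sum as its value, replaced by $+\infty$ if the sum is at
least $T$ and by $-\infty$ if it is at most $-T$. Other nodes follow the IEEE
rules for infinities and NaN. The \emph{result} is the value of the root.
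\end{definition}

Our theorems are about this machine, for all $k$. We write
$x(w)=\sum_{i\in w}x_i$.

A probe \emph{raises} $+$ if some node has value $+\infty$, and likewise for
$-$. Every ancestor of an infinite node holds the same infinity or NaN, and a
lowest NaN node has children $+\infty$ and $-\infty$. So the result is NaN if
both signs are raised, the corresponding infinity if exactly one is raised,
and $\sum_ix_i$ otherwise. A probe thus reveals which signs it raises and
nothing more.

\subsection{Ternary probes}
\label{sec:ternary}

Our constructions use only \emph{ternary} probes, which have
$x\in\{-1,0,1\}^k$ and $T=2^j\ge2$. Such a probe is realized by
\begin{equation}
a_i=4x_i,\qquad b_i=4,\qquad e_A=251-j,\qquad e_B=127,
\label{eq:realize}
\end{equation}
which gives $p_i=2^{128-j}x_i$. If $j\le24$, then $S2^{128-j}$ is
representable for $|S|<T$ and overflows for $|S|\ge T$. These probes therefore
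behave in binary32 exactly as in the machine, whatever the value of $k$.

\subsection{Triplet queries as a baseline}
\label{sec:baseline}

A triplet query asks which two of three lanes are joined first. As
Table~\ref{tab:example} shows, two probes answer it. A binary tree can be
learned from $k\log_2k$ adaptive triplet queries~\cite{pearl,ek}. Each probe
has at most four possible results, so the adaptive cost in our model is
$\Theta(k\log k)$. Without adaptivity, triplet queries need $\Theta(k^3)$
tests~\cite{ek}. A smaller batch must use more than three lanes at a time.

\section{Recovery with a Fixed Suite}
\label{sec:suite}

\subsection{Decoding by refutation}

Two nodes $u,v$ of $\rho$ form a \emph{false pair} if they are disjoint and
are not siblings. Their lowest common ancestor then contains a lane outside
$u\cup v$. There are fewer than $2k^2$ false pairs. A ternary probe
\emph{refutes} the pair if
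\begin{description}
\item[R1.] $|x(w)|<T$ for every node $w\subseteq u$ and every node
$w\subseteq v$, and $x(u)+x(v)\ge T$;
\item[R2.] $x(w)<T$ for every node $w$ of $\rho$.
\end{description}
By R1, adding $u$ to $v$ would raise $+$. By R2, the probe does not raise $+$
on $\rho$.

\begin{lemma}[Decoding]
\label{lem:decode}
There is a polynomial-time algorithm that, given a batch of ternary probes and
their results on $\rho$, returns $\rho$ whenever every false pair of $\rho$ is
refuted by some probe.
\end{lemma}

\begin{proof}
Maintain a forest of subtrees of $\rho$ that partitions the lanes, starting
from the leaves. Call two roots \emph{excluded} if some probe satisfies R1 for
them and did not raise $+$. This can be checked from the forest and the
results. Siblings of $\rho$ are never excluded, and false pairs always are.
While there are at least two roots, a root of greatest depth in $\rho$ has its
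sibling among the roots. So a pair that is not excluded exists, and joining
any such pair preserves the invariant.
\qed
\end{proof}

\subsection{An explicit suite}

Label the lanes by distinct strings of $h=\lceil\log_2k\rceil$ bits. For a
lane $i$ and $1\le d\le h$, let $N(i,d)$ be the set of lanes whose label first
differs from that of $i$ in bit $d$. For fixed $i$ these sets partition the
other lanes. For each ordered pair of distinct lanes $i,j$ and each $d$ with
$j\notin N(i,d)$, take the probe
\[
T=2,\qquad x_i=x_j=1,\qquad x=-1\text{ on }N(i,d),\qquad x=0\text{ elsewhere}.
\]

\begin{theorem}[Fixed suite]
\label{thm:suite}
For $k\ge2$, the results of these $k(k-1)(\lceil\log_2k\rceil-1)$ probes
determine every binary tree on $k$ lanes, in polynomial time.
\end{theorem}

\begin{proof}
Let $u,v$ be a false pair, and let $l\notin u\cup v$ be a lane of their lowest
common ancestor. Choose $i\in u\cup v$ whose label has the longest common
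prefix with that of $l$. Say that $i\in u$ and that the prefix has length
$d-1$. Then $l\in N(i,d)$. Every lane of $N(i,d)$ shares $d$ initial bits with
$l$, so $N(i,d)$ is disjoint from $u\cup v$.

For any $j\in v$, the probe for $(i,j,d)$ satisfies R1. A node containing both
$i$ and $j$ also contains $l$, so R2 holds as well.
Lemma~\ref{lem:decode} now applies.
\qed
\end{proof}

At $k=32$ the suite has 3968 probes, against 9920 for two probes per triple.

\section{Recovery with a Random Batch}
\label{sec:batch}

We now draw the entries of each probe independently, with a bias toward $-1$.
Fix a false pair $u,v$ and put $n=|u|+|v|$. Let $H$ be the event that R1 holds
with $x(u)+x(v)=T$. This event depends only on the lanes of $u\cup v$. We
first bound the cost of obtaining R2 once $H$ holds, and then estimate the
probability of $H$.

\subsection{Lanes outside the pair}

Let each entry be $1$ with probability $\alpha>0$, $-1$ with probability
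$\beta>\alpha$, and $0$ otherwise. Put $\theta=\beta/\alpha$. Then
$\mathbb E\,\theta^{x_i}=1$. For the partial sums $S_j$ of any fixed sequence
of distinct lanes, the maximal inequality for nonnegative martingales gives
\begin{equation}
\Pr(\max\nolimits_jS_j\ge y)\le\theta^{-y}\qquad(y>0).
\label{eq:ville}
\end{equation}
Call the distribution \emph{quiet} at threshold $T$ if $\theta^{T/2}\ge2$ and,
for every tree on $k$ lanes, R2 holds with probability at least $1/2$.

\begin{lemma}
\label{lem:outside}
A probe drawn from a quiet distribution refutes $u,v$ with probability at
least $\frac14(\beta-\alpha)\Pr(H)$.
\end{lemma}

\begin{proof}
Fix entries on $u\cup v$ that satisfy $H$, and name the nodes so that
$x(v)\le T/2$. The sets $w\setminus(u\cup v)$, for the ancestors $w$ of $u$,
are nested. Order the lanes outside $u\cup v$ so that these sets are initial
segments. Consider three events:
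\begin{enumerate}
\item every nonempty initial segment has a negative sum;
\item $x(w\setminus v)<T/2$ for every ancestor $w$ of $v$ that does not
contain $u$;
\item $x(w)<T$ for every node $w$ disjoint from $u\cup v$.
\end{enumerate}
Together they imply R2. Indeed, by the first event an ancestor of $u$ alone
has sum at most $x(u)<T$. A common ancestor has sum at most $T-1$, because it
contains a lane outside $u\cup v$. The second event handles the ancestors of
$v$ alone, and $H$ and the third event handle all other nodes.

The first event occurs if the first entry is $-1$ and the later partial sums
never rise above $-1$. By~\eqref{eq:ville} its probability is at least
$\beta(1-\theta^{-1})=\beta-\alpha$. The second has probability at least
$1-\theta^{-T/2}\ge1/2$, and the third at least $1/2$. All three are
decreasing events in independent entries. By Harris's
inequality~\cite{harris}, the probability of their intersection is at least
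the product of their probabilities.
\qed
\end{proof}

\subsection{A weak bias suffices}

For $\lambda\ge0$, let $\Pr_\lambda$ give the values $1,0,-1$ probabilities
proportional to $e^{-\lambda},2,e^{\lambda}$. The normalizing sum is
$4\cosh^2(\lambda/2)$, so $\theta=e^{2\lambda}$ and
$\beta-\alpha=\tanh(\lambda/2)$. A union bound over nodes would give quietness
when $\theta^T\ge4k$. That bias is too strong for large pairs. We do better by
treating nested nodes together.

\begin{lemma}
\label{lem:quiet}
For $\lambda>0$ and every tree on $k$ lanes, R2 fails under $\Pr_\lambda$ with
probability at most $(64k/T^2)\,\theta^{-15T/16}$.
\end{lemma}

\begin{proof}
For $m=1,2,4,\dots$, consider the nodes with size in $(m/2,m]$. None of them
contains two disjoint others, so they form at most $2k/m$ chains under
inclusion. The sums along a chain are partial sums of at most $m$ entries.

By~\eqref{eq:ville}, a chain reaches $T$ with probability at most
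$\theta^{-T}$. Each entry is also distributed as $\xi+\xi'-1$, with
independent Bernoulli variables $\xi,\xi'$ of mean below $1/2$. Hoeffding's
maximal inequality~\cite{hoeffding} therefore gives the second bound
$e^{-T^2/m}$. We take their geometric mean with weights $15/16$ and $1/16$.
With $z_m=T^2/(16m)$, the failure probability is at most
\[
\sum_m\frac{2k}{m}\,\theta^{-15T/16}e^{-z_m}
=\frac{32k}{T^2}\,\theta^{-15T/16}\sum_mz_me^{-z_m}.
\]
The last sum is at most 2, because $ze^{-z}\le2\int_{z/2}^ze^{-y}\,dy$.
\qed
\end{proof}

\subsection{Lanes inside the pair}

The subtrees $u$ and $v$ can have any shape. We show that folds are the worst
case under the unbiased distribution $\Pr_0$.

Let $T\ge2$ and $J=\{s\in\mathbb Z:|s|<T\}$. Under $\Pr_0$, a sum of $n$
entries has the law $\varphi_n(s)=4^{-n}\binom{2n}{n+s}$. For a subtree $w$,
let $\mu_w(s)$ be the probability that $w$ has the finite value $s$. A leaf
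has $\mu_w=\varphi_1$, and a node with children $w',w''$ has
$\mu_w=\one_J\cdot(\mu_{w'}*\mu_{w''})$. For a fold on $n$ lanes this function
is $f_n$, where
\[
f_0=\varphi_0,\qquad f_n=\one_J\cdot(f_{n-1}*\varphi_1).
\]

Call a nonnegative, finitely supported function on $\mathbb Z$
\emph{bell-shaped} if it is even and nonincreasing on $s\ge0$. These functions
are the nonnegative combinations of indicators of symmetric intervals. They
are therefore closed under convolution and under multiplication by $\one_J$.
In particular, all $\mu_w$ and $f_n$ are bell-shaped.

\begin{lemma}[Comparison with a fold]
\label{lem:fold}
For every binary tree $w$ and every $s$, we have $\mu_w(s)\ge f_{|w|}(s)$.
\end{lemma}

\begin{proof}
We use the method of images~\cite{feller}. Put
$(Ag)(s)=\sum_{j\in\mathbb Z}(-1)^jg(s+2jT)$, so that $A(g*h)=(Ag)*h$. If $g$
is even, then $Ag$ is even and changes sign under a shift by $2T$. It thus
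vanishes at $\pm T$, and $A(\one_J\cdot Ag)=Ag$. On even functions supported
in $J$, define the commutative bilinear product
$g\circ h=\one_J\cdot A(g*h)$. It has three properties.

\emph{(i) If $g,h\ge0$, then $g\circ h\le\one_J\cdot(g*h)$.} The convolution
is supported in $|s|\le2T-2$. At a point of $J$, only the terms $j=0,\pm1$ of
$A(g*h)$ can be nonzero, and those with $j=\pm1$ are subtracted.

\emph{(ii) If $g\ge0$ and $h$ is bell-shaped, then $g\circ h\ge0$.} For
$s\in J$,
\[
(g\circ h)(s)=\tfrac12\sum_{y\in J}g(y)\big[(Ah)(s-y)+(Ah)(s+y)\big].
\]
The bracket is even in $s$ and in $y$. For $0\le s,y<T$ it equals
$h(s-y)+h(s+y)-h(2T-s-y)$. This is nonnegative because $|s-y|\le2T-s-y$.

\emph{(iii) $f_m\circ f_n=f_{m+n}$.} We first claim that
\begin{equation}
f_n=\one_J\cdot A\varphi_n .
\label{eq:images}
\end{equation}
This is clear for $n=0$. If it holds for $n-1$, then $f_{n-1}$ and
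$A\varphi_{n-1}$ agree on $[-T,T]$. Their convolutions with $\varphi_1$ then
agree on $J$, which proves the claim. It follows that $Af_n=A\varphi_n$, so
$A(f_m*f_n)=A(\varphi_m*f_n)=A\varphi_{m+n}$. This gives (iii).

Now induct on $w$. Equality holds at a leaf. For a node with children $w',w''$
of sizes $m,n$, properties (i), (ii), (ii) and (iii) give in turn
\[
\mu_w\ge\mu_{w'}\circ\mu_{w''}\ge f_m\circ\mu_{w''}\ge f_m\circ f_n=f_{m+n}.
\]
This completes the induction.
\qed
\end{proof}

\begin{lemma}
\label{lem:hit}
If $2\le T\le n/4$ and $T^2\ge n/2$, then
\[
\Pr\nolimits_0(H)\ge\frac{T}{20\,n^{3/2}}\exp\Big(-\frac{16T^2}{15n}\Big).
\]
\end{lemma}

\begin{proof}
Put $m=|u|$ and $m'=|v|$. For $0\le y\le T-1$ let
$c_y=f_m(T-1-y)f_{m'-1}(y)$. For $y\le T-2$ we have
$f_{m'}(y+1)\ge f_{m'-1}(y)/4$. Lemma~\ref{lem:fold} therefore gives
\[
\Pr\nolimits_0(H)=(\mu_u*\mu_v)(T)\ge(f_m*f_{m'})(T)
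\ge\frac14\sum_{y=0}^{T-2}c_y .
\]
Since $f_m(0)\le f_{m-1}(0)\le4f_m(1)$ and $f_{m'-1}$ is bell-shaped, we have
$c_{T-1}\le4c_{T-2}$. By (i) and (iii),
$\sum_{y=0}^{T-1}c_y=(f_m*f_{m'-1})(T-1)\ge f_{n-1}(T-1)$. Hence
\begin{equation}
\Pr\nolimits_0(H)\ge f_{n-1}(T-1)/20 .
\label{eq:hit}
\end{equation}

Put $y_j=(2j+1)T$. Equation~\eqref{eq:images} and the binomial identity
$\varphi_{n-1}(y-1)-\varphi_{n-1}(y+1)=(4y/n)\varphi_n(y)$ give
\[
f_{n-1}(T-1)=\frac4n\sum_{j\ge0}(-1)^jy_j\varphi_n(y_j).
\]
For $0\le y\le n$ we have $\varphi_n(y+1)/\varphi_n(y)=(1-z)/(1+z)$, where
$z=(2y+1)/(2n+1)$. This ratio is at most $e^{-2z}$. Since
$y_{j+1}^2-y_j^2\ge8T^2$, each term of the alternating sum is at most
$3e^{-16T^2/(2n+1)}\le3e^{-8/3}<1/2$ times the previous one in absolute value.
Thus $f_{n-1}(T-1)\ge(2T/n)\varphi_n(T)$.

For $y<T$ we have $z\le1/4$, so the same ratio is at least $e^{-32z/15}$.
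Hence $\varphi_n(T)\ge\varphi_n(0)e^{-16T^2/(15n)}$. Finally
$\varphi_n(0)\ge1/(2\sqrt n)$, and the claim follows from~\eqref{eq:hit}.
\qed
\end{proof}

\subsection{The batch}

Each threshold serves the pairs in one range of sizes. Large pairs are the
most expensive, and the costs of the smaller thresholds form a geometric
series.

\begin{theorem}[Random batch]
\label{thm:batch}
For $k\ge2$ and $0<\delta<1/2$ there is a random batch of
$O(k^{3/2}\log(k/\delta))$ ternary probes, all with $T\le4\sqrt k$, that has
the following property. For each binary tree $\rho$ on $k$ lanes, the decoder
of Lemma~\ref{lem:decode} returns $\rho$ with probability at least $1-\delta$.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:suite} we may assume that $k$ is large. All implied
constants below are absolute.

\emph{Pairs with $n\le k^{1/6}$.} Take $T=2$, $\beta=k^{-1/6}/4$ and
$\alpha=\beta/(2\sqrt k)$. By~\eqref{eq:ville}, R2 fails with probability at
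most $2k\theta^{-2}=1/2$, so this distribution is quiet. The event $H$ occurs
if one chosen lane in each of $u$ and $v$ is 1 and their other lanes are 0.
Thus $\Pr(H)\ge\alpha^2(1-2\beta n)\ge\alpha^2/2$. By
Lemma~\ref{lem:outside}, one probe refutes the pair with probability
$\Omega(\beta^3/k)=\Omega(k^{-3/2})$.

\emph{Pairs with $n>k^{1/6}$.} For each power of two $T\in[2,4\sqrt k]$ put
\[
\Lambda_T=10+\frac{16}{15}\ln\frac{k}{T^2},\qquad
\lambda_T=\frac{\Lambda_T}{2T},\qquad
n_T=\frac{4T^2}{\Lambda_T},
\]
and use the distribution $\Pr_{\lambda_T}$ at threshold $T$. Here
$\Lambda_T>7$ and $\theta^T=e^{\Lambda_T}$. The bound in
Lemma~\ref{lem:quiet} equals $64e^{-75/8}<1/2$, so the distribution is quiet.

We have $n_T\le5n_{T/2}$, because
$\Lambda_{T/2}-\Lambda_T=\frac{16}{15}\ln4<\Lambda_T/4$. Also $n_2<n/2$, while
the largest threshold has $n_T>k$. So the least $T$ with $n_T\ge n/2$ has
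$r=n_T/n\in[1/2,5/2]$. Fix this $T$ and drop it from the subscripts. From
$T^2=rn\Lambda/4$ we get $n/2\le T^2=O(n\log k)$. For large $k$ this gives
$T\le n/4$ and $\lambda\le1$, and then $\beta-\alpha\ge\lambda/4\ge1/(2T)$.

On $H$ the $n$ entries of $u\cup v$ sum to $T$. Therefore
\[
\Pr\nolimits_\lambda(H)
=\frac{e^{-\lambda T}}{\cosh^{2n}(\lambda/2)}\Pr\nolimits_0(H)
\ge e^{-\lambda T-n\lambda^2/4}\Pr\nolimits_0(H).
\]
By Lemmas~\ref{lem:outside} and~\ref{lem:hit}, one probe refutes the pair with
probability $\Omega(n^{-3/2}e^{-X})$, where
\[
X=\lambda T+\frac{n\lambda^2}{4}+\frac{16T^2}{15n}
=\Lambda\Big(\frac12+\frac1{4r}+\frac{4r}{15}\Big)\le\frac{19}{15}\Lambda .
\]
The last step checks a convex function at $r=1/2$ and $r=5/2$. Since
$\frac{19}{15}\cdot\frac{16}{15}<\frac75$ and $T^2\le16k$, we have
$e^{-X}=\Omega((T^2/k)^{7/5})$. Using $n\le2T^2$, the probability of
refutation is $\Omega(T^{-1/5}k^{-7/5})$.

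\emph{The size of the batch.} Let $M=C\ln(2k^2/\delta)$ for a large constant
$C$. Draw $\lceil Mk^{3/2}\rceil$ probes from the first distribution and
$\lceil MT^{1/5}k^{7/5}\rceil$ from each $\Pr_{\lambda_T}$, all independently.
Each false pair then stays unrefuted with probability at most
$\delta/(2k^2)$, so Lemma~\ref{lem:decode} applies with probability at least
$1-\delta$. The sum of $T^{1/5}$ over the thresholds is $O(k^{1/10})$, so the
batch has $O(Mk^{3/2})$ probes.
\qed
\end{proof}

\section{Sharpness of the Exponents}
\label{sec:sharp}

In this section probes are arbitrary. They may use any threshold and may have
infinite entries.

\subsection{Random batches}

We show that a probe rarely notices the exchange of two neighbouring lanes in
the middle of a random fold. Informally, the running sum must peak at that
position, which costs a factor $1/k$. The peak must also lie at the threshold,
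which costs a further factor $1/\sqrt k$.

A probe with infinite entries of both signs always returns NaN, so we leave
such probes aside. For a sequence $y$ of entries, let
$S_j=y_1+\dots+y_j\in\mathbb Z\cup\{\pm\infty\}$. Its \emph{exit time} $\tau$
is the first $j$ with $|S_j|\ge T$. Its \emph{exit sign} $F$ is the sign of
$S_\tau$, or $0$ if there is no exit. The fold over $y$ raises $+$ exactly
when $F=+$ or some entry is $+\infty$, and likewise for $-$. Reordering the
entries can therefore change the result only by changing $F$. \emph{Swap $j$}
exchanges $y_j$ and $y_{j+1}$.

\begin{lemma}
\label{lem:dense}
Put $s$ nonzero probe entries in uniformly random order, and let $\sigma_j$ be
the probability that swap $j$ changes $F$. Then
\[
\sum_j\sigma_j\le2
\qquad\text{and}\qquad
\sum_{s/4\le j\le3s/4}\sigma_j=O(s^{-1/2}),
\]
uniformly in the entries and in $T$.
\end{lemma}

\begin{proof}
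Swap $j$ alters only $S_j$. If it changes $F$, then one of the two orders
exits at time $j$. Suppose that this order has an infinite $y_j$, say
$+\infty$. The other order has $S_{j+1}=+\infty$, so it must exit at time $j$
with sign $-$, through a finite entry. Since swaps preserve the uniform
distribution,
\[
\sigma_j\le2\Pr(\tau=j,\ y_j\text{ is finite, and swap $j$ changes }F).
\]
These events are disjoint, which gives the first bound.

For the second bound we may assume that $s$ is large. Negating all entries
reverses $F$, so it suffices to show $\Pr(E)=O(s^{-1/2})$ for the event
\[
E:\quad s/4\le\tau\le3s/4,\quad y_\tau\text{ is finite},\quad F=+,\quad
\text{swap $\tau$ changes }F .
\]
Put $\varepsilon=1/1000$, so that $145\varepsilon<1/4$.

\emph{Case 1: fewer than $\varepsilon s$ entries are positive.} Every finite
$S_j$ with $j\ge s/4$ is at most $145\varepsilon s-s/4<0$. So $E$ is
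impossible.

\emph{Case 2: fewer than $\varepsilon s$ entries are negative.} Now every
finite $S_j$ with $j\ge s/4$ is positive, in every order. Condition on
$y_1,\dots,y_\tau$ satisfying the first three conditions of $E$. The next
$m=\lceil\sqrt s\rceil$ entries are a uniform sample from at least $s/4$
remaining entries, of which a fraction at most $1/250$ are negative. By
Chebyshev's inequality, more than $m/145$ of the sample are negative with
probability $O(1/m)$.

Suppose that this does not happen and that the sample contains no $-\infty$.
Then the sample has a nonnegative sum, so $S_{\tau+m}\ge T$. The swapped order
has no negative partial sum at times $\tau,\dots,\tau+m$. It therefore exits
with sign $+$, and $E$ fails.

It remains to account for the entries equal to $-\infty$; let there be $I$ of
them. On $E$ they all avoid the first $\lceil s/4\rceil$ positions, which has
probability at most $(3/4)^I$. Under the conditioning above, the sample
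contains one of them with probability at most $4mI/s$. Hence
\[
\Pr(E)\le O(1/m)+(3/4)^I\cdot4mI/s=O(s^{-1/2}).
\]

\emph{Case 3: each sign has at least $\varepsilon s$ entries.} Put
$h=\lfloor s/5\rfloor$ and pair position $j$ with position $s+1-j$ for
$j\le h$. Let $D$ count the pairs whose entries have opposite signs. Its mean
is $\Omega(s)$. The indicators of two different pairs have covariance
$O(1/s)$, so its variance is $O(s)$. Thus $D=\Omega(s)$, except with
probability $O(1/s)$. Condition on the central entries
$y_{h+1},\dots,y_{s-h}$ and on which two lanes occupy each pair. The
orientations of the pairs remain independent and uniform.

For an integer $z$, let $G(z)$ be the exit sign of the sequence of sums
\[
z,\quad z+y_{h+1},\quad\dots,\quad z+y_{h+1}+\dots+y_{s-h}.
\]
Raising $z$ raises every term. So there is an integer $z^*$, depending only on
the central entries, such that $G(z)=+$ exactly when $z\ge z^*$.

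On $E$, the sum $S_h$ is finite and $G(S_h)=+$. We claim that
$G(S_h-144)\ne+$. Suppose that the lowered sums $S_j-144$ exit with sign $+$
at time $j'$. Since $S_\tau-144\le S_{\tau-1}<T$, we have $j'>\tau$. At time
$\tau$ the swapped order has the partial sum
$S_{\tau+1}-y_\tau\ge S_{\tau+1}-144>-T$. At times $\tau+1,\dots,j'$ its sums
are at least the lowered ones. It therefore exits with sign $+$, contrary to
$E$. This proves the claim, so $E$ implies
\[
z^*\le S_h<z^*+144 .
\]

Condition also on the orientations of the pairs not counted by $D$. Suppose
that $D'$ of the remaining pairs contain an infinite entry. Each of them has
only one orientation that keeps $S_h$ finite. The other $D-D'$ pairs each add
to $S_h$ one of two different integers, with equal probability. By the
Littlewood--Offord inequality of Erd\H{o}s~\cite{erdos}, their total takes any
given value with probability $O((D-D'+1)^{-1/2})$. The conditional probability
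of $E$ is thus $O(2^{-D'}(D-D'+1)^{-1/2})=O((D+1)^{-1/2})$, as required.
\qed
\end{proof}

\begin{theorem}[Lower bound for random batches]
\label{thm:lowrand}
In the state machine, suppose that a random batch of at most $q$ probes, with
any decoder, recovers each fold on $k$ lanes with probability at least $2/3$.
Then $q=\Omega(k^{3/2})$.
\end{theorem}

\begin{proof}
Order the lanes uniformly at random. We first show that every probe satisfies
\begin{equation}
\sum_{k/3\le i\le2k/3}\Pr(\text{swap $i$ changes the result})=O(k^{-1/2}).
\label{eq:sens}
\end{equation}
Let the probe have $s$ nonzero entries. Let $y$ list them in order, and let
$z_1<\dots<z_s$ be their positions, which are independent of $y$. Zeros do not
affect $F$. So swap $i$ matters only if $i=z_j$ and $i+1=z_{j+1}$ for some $j$
such that swap $j$ changes the exit sign of $y$. The sum in~\eqref{eq:sens} is
therefore at most $\sum_j\sigma_j\gamma_j$, where
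\[
\gamma_j=\Pr(z_{j+1}=z_j+1\text{ and }k/3\le z_j\le2k/3).
\]
The event $z_{j+1}=z_j+1$ has probability $\binom{k-1}{s-1}/\binom ks=s/k$.
Given this event, $z_j$ is distributed as the $j$th smallest element of a
uniform $(s-1)$-subset of $\{1,\dots,k-1\}$. It has mean $jk/s$ and variance
$O(k^2/s)$. Thus $\gamma_j\le s/k$ for all $j$, and Chebyshev's inequality
gives $\gamma_j=O(1/k)$ for $j\notin[s/4,3s/4]$. By Lemma~\ref{lem:dense} the
sum is $O(\sqrt s/k)$, which proves~\eqref{eq:sens}.

By averaging, some fixed batch and deterministic decoder succeed on at least
$2/3$ of all orders. By~\eqref{eq:sens} there is an $i\in[k/3,2k/3]$ such that
swap $i$ changes some result for only an $O(qk^{-3/2})$ fraction of the
orders. Swap $i$ matches the remaining orders in pairs. For $i\ge2$, the two
orders of a pair give different trees with the same results, so the decoder
fails on at least one of them. Hence $2/3\le1/2+O(qk^{-3/2})$.
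\qed
\end{proof}

\subsection{Fixed suites}

Against a fixed suite we may choose the tree after seeing the probes. We hide
a difference among three lanes, and arrange the other lanes so that every
probe that could detect it overflows elsewhere. Alon et al.~\cite{abkrs} use
this strategy, with weights on the queries, for hidden matchings. Unequal
entries require a new packing lemma, because two small positive entries need
not overflow together.

Fix $r\ge2$. For sets $L\subseteq S$, say that a set $K$ \emph{serves} $(L,S)$
if $K$ is an $r$-subset of $S$, or a 2-subset of $S$ that meets $L$.

\begin{lemma}[Packing]
\label{lem:pack}
Let $(L_d,S_d)$ be a finite family of pairs of finite sets with
$L_d\subseteq S_d$. Put $\ell_d=|L_d|+1$, $s_d=|S_d|+1$ and
$\omega_d=1/(\ell_ds_d)$. If
\[
\Phi=\sum_d\omega_d\le\eta=\frac1{64(r+1)^5},
\]
then there are pairwise disjoint sets such that every $(L_d,S_d)$ is served by
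one of them.
\end{lemma}

\begin{proof}
Let $\gain(K)$ be the total weight $\omega_d$ of the pairs served by $K$. For
an element $i$ put
\[
\cost(i)=(r+1)^2\sum_d\omega_d
\Big(\frac{[i\in L_d]}{\ell_d}+\frac{[i\in S_d]}{s_d}\Big),
\]
and extend the cost to sets by addition. The total cost $\Gamma$ of all
elements is at most $2(r+1)^2\Phi$.

Suppose that we delete a set $K$ with $|K|\le r$ from all $L_d$ and $S_d$.
Each $\ell_d$ and $s_d$ shrinks by a factor of at most $r+1$. The new weights
thus satisfy $\omega_d'\le(r+1)^2\omega_d$ and
\[
\omega_d'-\omega_d\le\omega_d'
\Big(\frac{|K\cap L_d|}{\ell_d}+\frac{|K\cap S_d|}{s_d}\Big).
\]
If we also discard the pairs served by $K$, then $\Phi$ grows by at most
$\cost(K)-\gain(K)$. By induction on the size of the family, it is enough to
find a set $K$ that serves some pair and has $\cost(K)\le\gain(K)$.

Suppose that the family is nonempty and that no such $K$ exists. Call $i$
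\emph{expensive for $d$} if $\cost(i)>\omega_d/r$. Any $r$ elements of $S_d$
that are not expensive would form such a $K$. So $S_d$ has at least $s_d-r$
expensive elements, and $L_d$ has at least $\ell_d-r$.

Since $s_d^2\ge1/\omega_d\ge1/\eta$, we have $s_d-r\ge s_d/2+1$. Hence
$\Gamma\ge(s_d/2)(\omega_d/r)=1/(2r\ell_d)$. Together with
$\Gamma\le2(r+1)^2\eta$, this gives $\ell_d\ge2r$. There are therefore at
least $\ell_ds_d/4$ pairs $(i,j)\in L_d\times S_d$ of distinct elements that
are both expensive for $d$. Summing over ordered pairs,
\[
\sum_{i\ne j}\gain(\{i,j\})\min(\cost(i),\cost(j))
\ge\sum_d\frac{\ell_ds_d}{4}\cdot\omega_d\cdot\frac{\omega_d}{r}
=\frac{\Phi}{4r}.
\]
On the other hand, $\gain(\{i,j\})\le\cost(i)+\cost(j)$ for all $i\ne j$. The
left side is thus at most
$2\sum_{i,j}\cost(i)\cost(j)=2\Gamma^2\le8(r+1)^4\Phi^2$. It follows that
$\Phi\ge1/(32r(r+1)^4)>\eta$, a contradiction.
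\qed
\end{proof}

\begin{theorem}[Lower bound for fixed suites]
\label{thm:lowfix}
There is a constant $c>0$ such that, for $k\ge4$ and every batch of at most
$ck^2$ probes, two different binary trees on $k$ lanes give the same results
in the state machine.
\end{theorem}

\begin{proof}
Let the batch have $q$ probes. A \emph{demand} consists of a probe $(x,T)$ and
a pair of lanes $\{i,j\}$ whose entries are finite and satisfy
$|x_i+x_j|\ge T$. Its sign is that of $x_i+x_j$. We describe positive demands;
for negative ones replace $x$ by $-x$.

Both entries are positive, and $T\le288$. Name the lanes so that $x_i\ge x_j$,
and put
\[
L=\{m:x_m\ge x_i\},\qquad S=\{m:x_m\ge x_j\}.
\]
Take $r=288$. Any node that serves $(L,S)$ has value $+\infty$ under this
probe.

The probe, the sign and the two values $x_i,x_j$ determine $L$ and $S$, and at
most $|L||S|$ demands share these data. So the sum of $1/(|L||S|)$ over all
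demands is at most $2\cdot144^2q$. By averaging, there are distinct lanes
$i,j,l$ such that the demands at $\{i,j\}$ and $\{i,l\}$ contribute
$O(q/k^2)$ to this sum. Keep only these demands, and delete the three lanes
from their sets. A set of size $m$ becomes one of size $m'$ with
$m'+1\ge m/3$, so $\Phi=O(q/k^2)$.

If $c$ is small, Lemma~\ref{lem:pack} gives disjoint serving sets among the
other $k-3$ lanes. Let $R$ be a tree on those lanes that has all these sets as
nodes. We claim that the trees
\[
\big(((i,j),l),R\big)\qquad\text{and}\qquad\big(((i,l),j),R\big)
\]
agree on every probe of the batch.

If the probe has no kept demand, the inner addition of the three-lane subtree
creates no new infinity in either tree. The two three-lane subtrees then have
the same value. If the probe has kept demands of both signs, $R$ is NaN.

Suppose finally that its kept demands have one sign, say $+$. Then $R$ is
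$+\infty$ or NaN. Two of the three entries are positive, and the third is
$-\infty$ or exceeds $-T$. In either tree, the three-lane subtree raises $-$
exactly when the third entry is $-\infty$. Both results are NaN if this
happens or if $R$ is NaN, and both are $+\infty$ otherwise.
\qed
\end{proof}

\section{Using the Probes on a Kernel}
\label{sec:use}

\subsection{From the tree to the guard}

All the probes~\eqref{eq:realize} have the same second operand. A whole batch
is therefore one matrix--vector product, provided that the kernel uses the
same tree for every row. From the recovered tree one reads off the size
$m_\rho$ of the largest proper subtree. By~\cite[Theorem~2]{source}, if
$144k\le2^{24}$, the kernel agrees with the hoisted form whenever
\[
e_A,e_B\le252\qquad\text{and}\qquad
-147\le t\le129-\lfloor\log_2(144m_\rho)\rfloor .
\]

For $k\ge3$ in this range, the fixed suite also separates the hoisted form
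from every direct form. Repeat the choice in the proof of
Theorem~\ref{thm:suite} with two sibling leaves as $u,v$ and any third lane as
$l$. The resulting probe raises $+$ in the direct form. Its entries sum to at
most 1, so the hoisted form returns a finite value or $-\infty$.

\subsection{Beyond MXFP4}

Ternary probes need only the leaves $0$ and $\pm2^e$, and additions that are
exact until they overflow. Theorems~\ref{thm:suite} and~\ref{thm:batch}
therefore apply to plain summation in a standard IEEE binary format of
precision $p$ with round to nearest, as long as $T\le2^p$. For the random
batch this allows $k\le2^{2p-4}$, which is $2^{44}$ in binary32. The lower
bounds use 144 only as a constant bound on the entries. With other constants,
they hold for any fixed integer alphabet under exact accumulation.

\section{Related Work}

\paragraph{Microscaling.}
The state machine and the tree-dependent band are due to
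Vinayakumar~\cite{source}, who also gives a block that separates a fold from a
balanced tree by overflow. The tree is known throughout that work.
CertiSum~\cite{certisum} uses the exactness of MXFP4 sums to certify results
that do not depend on the reduction order.

\paragraph{Testing accumulation order.}
The closest algorithmic work is FPRev~\cite{fprev}. It places two large
opposite values in an array of ones and counts the ones that survive. Its
basic version is a fixed suite of $\binom k2$ inputs, and its refined version
is adaptive. Fasi et al.~\cite{fasi}, Hawkeye~\cite{hawkeye} and Yang et
al.~\cite{yang} use numerical tests to study tensor cores and closed
libraries. These order tests rely on rounding, which is absent inside an MXFP4
block. FPRev's suite is smaller than ours by a logarithmic factor where it
applies. We know of no earlier nonadaptive test of subquadratic size for
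arbitrary binary trees, even with rounding available.

\paragraph{Learning hidden structures.}
Adaptive reconstruction from triplets goes back to Pearl and
Tarsi~\cite{pearl}. Emamjomeh-Zadeh and Kempe~\cite{ek} prove the cubic
nonadaptive bound for such queries, and bottom-up merging is the standard
decoder there. Alon et al.~\cite{abkrs} learn a hidden matching on $k$
vertices by asking whether a set contains an edge. They show that
deterministic nonadaptive algorithms need $\Theta(k^2)$ queries and randomized
ones need $\Theta(k\log k)$. Theorem~\ref{thm:lowfix} follows their strategy.
The exponent $3/2$ in our setting comes from long chains of nested nodes,
which a matching does not have.

\section{Limitations}

The results assume a binary tree that does not depend on the data, scaling
before the reduction, and infinities that reach the output. They do not cover
saturating accumulators or the fused multi-term adders of native tensor cores.
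The tree of a hoisted kernel cannot be observed at all when $144k\le2^{24}$.

The lower bounds are asymptotic statements about the state machine. Once
$144k>2^{24}$, binary32 additions can round, and tests that exploit this lie
outside the model. The same holds for tests that span blocks with different
scales. The constants in Theorems~\ref{thm:batch}--\ref{thm:lowfix} are not
optimized and give nothing useful at $k=32$, where the explicit suite is the
relevant construction. A factor of $\log k$ remains between each upper bound
and its lower bound. We report proofs only and have not run the probes on
hardware.

\section{Conclusion}

Overflow alone determines the binary reduction tree of a direct MXFP4 dot
product. Under exact accumulation, and up to a logarithmic factor, recovery
costs $k$ probes with adaptivity, $k^{3/2}$ probes in one random batch, and
$k^2$ probes in a fixed suite. The recovered tree supplies the parameter that
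the scale-placement guard needs, so the guard can be applied to a kernel of
this form without access to its code.

\begin{thebibliography}{99}

\bibitem{abkrs}
Alon, N., Beigel, R., Kasif, S., Rudich, S., Sudakov, B.: Learning a hidden
matching. SIAM J. Comput. \textbf{33}(2), 487--501 (2004)

\bibitem{hawkeye}
Badash, E., Boneh, D., Komargodski, I., Srivastava, M.: Hawkeye: Reproducing
GPU-level non-determinism. In: MLSys (2026). arXiv:2603.20421

\bibitem{ek}
Emamjomeh-Zadeh, E., Kempe, D.: Adaptive hierarchical clustering using ordinal
queries. In: SODA (2018). arXiv:1708.00149

\bibitem{erdos}
Erd\H{o}s, P.: On a lemma of Littlewood and Offord. Bull. Amer. Math. Soc.
\textbf{51}, 898--902 (1945)

\bibitem{fasi}
Fasi, M., Higham, N.J., Mikaitis, M., Pranesh, S.: Numerical behavior of
NVIDIA tensor cores. PeerJ Comput. Sci. \textbf{7}, e330 (2021)

\bibitem{feller}
Feller, W.: An Introduction to Probability Theory and Its Applications,
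vol.~1, 3rd edn. Wiley (1968)

\bibitem{harris}
Harris, T.E.: A lower bound for the critical probability in a certain
percolation process. Proc. Cambridge Philos. Soc. \textbf{56}, 13--20 (1960)

\bibitem{hoeffding}
Hoeffding, W.: Probability inequalities for sums of bounded random variables.
J. Amer. Statist. Assoc. \textbf{58}, 13--30 (1963)

\bibitem{ocp}
Open Compute Project: OCP Microscaling Formats (MX) Specification, version 1.0
(2023)

\bibitem{pearl}
Pearl, J., Tarsi, M.: Structuring causal trees. J. Complexity \textbf{2}(1),
60--77 (1986)

\bibitem{certisum}
Rhyner, S., Gao, Y., de Lasa, S., Durvasula, S., Vijaykumar, N.: CertiSum:
Bitwise-identical MXFP4 training across platforms and parallelism layouts.
arXiv:2611.21584 (2026)

\bibitem{source}
Vinayakumar, S.: Deciding scale placement in MXFP4 dot products with integer
arithmetic. arXiv:2610.29445 (2026)

\bibitem{fprev}
Xie, P., Gao, Y., Wang, Y., Xue, J.: Revealing floating-point accumulation
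orders in software/hardware implementations. In: USENIX ATC (2025).
arXiv:2411.00442

\bibitem{yang}
Yang, Z., Riasanovsky, N.J., Deng, W., Sarkar, V.: Taming bitwise behavior in
GPU kernels with tensor core: Black-box reconstruction, compiler enforcement,
and static verification. arXiv:2609.11356 (2026)

\end{thebibliography}

\end{document}
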